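# A sharp identification threshold for supersaturated designs with random active effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an experiment with $n$ runs, $d$ factors, $s$ active factors and normal errors, where $d/n\to m>1$ and $s/n\to\rho\in(0,1)$. The active set is random, and the active effects are independent with suitably bounded densities. We determine, with the exact constant, the smallest effect size at which some design and some analysis make the expected number of misclassified factors tend to zero. This threshold is attained by every design that meets the classical $E(s^2)$ bound and has column correlations at most $n^{-1/2+o(1)}$, including Lin's half fractions of Paley matrices. Conversely, a design that attains it must have the same limiting spectrum as these designs. The analysis is global minimization of penalized least squares over a large box. The entropy penalty reaches the threshold, and SCAD has the oracle property for every $\rho<1$ at effect sizes of the same order. No efficient algorithm is claimed.

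*Keywords:* $E(s^2)$-optimality; Hadamard matrix; Oracle property; Penalized least squares; SCAD

## 1. Introduction

A supersaturated design (SSD) examines more factors than it has runs, in the hope that most of them are inert. Three questions have accompanied such designs since Satterthwaite (1959) and Booth and Cox (1962). How many active factors can they identify? How large must the effects be? Is the customary criterion $E(s^2)$, the mean squared inner product of two columns, the right one for this purpose? Cheng (1997) related $E(s^2)$ to estimation efficiency in submodels, and Stallrich et al. (2023) studied design criteria for lasso sign recovery. Much practical advice, such as using three runs per active factor, comes from simulation (Marley and Woods, 2010).

Li and Lin (2002) proposed SCAD-penalized least squares for analyzing SSDs and applied it to the half-Hadamard design of Lin (1993). They proved that some local minimizer has the oracle property of Fan and Li (2001), even when the design matrix is singular. Their theorem holds $d$ fixed as $n$ grows, however, and it does not say which local minimizer is the right one. Results on the global minimizer, such as those of Zhang and Zhang (2012), require eigenvalue conditions on all small sets of columns. For a given SSD, pairwise correlations guarantee these only up to $s=O(\sqrt n)$.

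More is known when the active set is random. Candès and Plan (2009) analyzed the lasso on weakly correlated fixed designs for $s=O(n/\log d)$, and Tropp (2010) studied uniqueness for generic effects without noise. For $s$ proportional to $n$, Haikin et al. (2017) predicted, and Kunisky (2023) established, the limiting spectrum of a random set of columns of a tight frame. Dudeja et al. (2022) obtained the limiting error of strongly convex penalties. A recent preprint (arXiv:2612.44452) shows that basis pursuit on such designs has the Gaussian phase transition, which is $\rho\approx0.39$ when $m=2$. Sharp constants for exact selection are known for orthogonal designs and for sparse models with Gaussian designs (Genovese et al., 2012; Butucea et al., 2018).

This paper answers the three questions for all $\rho<1$. We assume normal errors of variance $\sigma^2$, a random active set, and independent, polynomially bounded effects whose densities are $O(n^{1/2-\kappa}/\sigma)$ for some $\kappa\in(0,1)$. The threshold for the smallest effect is

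$$
\bigl(1+\sqrt{1-\kappa}\bigr)\,\sigma\sqrt{\frac{2\log n}{nv}},\qquad v=\frac{1-\rho}{1-\rho/m}. \tag{1.1}
$$

Below (1.1), the expected number of misclassified factors diverges for every design and every analysis. Above it, this number tends to zero for penalized least squares on every design that meets the $E(s^2)$ bound and has small correlations. No condition is placed on the eigenvalues of submatrices.

Section 2 states the results and Section 3 applies them to standard designs. The proofs are in Section 4, and Section 5 lists what remains open.

## 2. Variable selection for identifying active effects

### 2.1. Preliminary

Let $y=X\beta+\varepsilon$, where $X$ is $n\times d$ with columns $x_j$ and $\varepsilon\sim N(0,\sigma^2I)$. Put $S=\{j:\beta_j\ne0\}$ and $s=|S|$. The oracle estimator $\hat\beta^{\,o}$ is the least squares estimator supported on $S$. Effects are measured in the unit

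$$u_n=\sigma\sqrt{2\log n/n}.$$

The penalized least squares criterion is

$$
Q(\gamma)=\frac1{2n}\|y-X\gamma\|^2+\sum_{j=1}^d\lambda_n^2\,p(|\gamma_j|/\lambda_n),\qquad \lambda_n=\ell u_n, \tag{2.1}
$$

where $\ell>0$ is a constant. The function $p$ is nondecreasing and lower semicontinuous, $p(0)=0$, and $p(t)=\bar p>0$ for all $t$ greater than some $a\ge0$. With $v$ as in (1.1), define

$$
z_v=\inf_{t>0}\Bigl\{\frac{p(t)}t+\frac{vt}2\Bigr\},\qquad
b_v=\sup_{t:\,p(t)<\bar p}\Bigl\{t+\sqrt{2(\bar p-p(t))/v}\Bigr\}. \tag{2.2}
$$

The entropy penalty $p(t)=\frac12I(t\neq0)$ has $z_v=\sqrt v$ and $b_v=1/\sqrt v$. SCAD is treated in Section 3.

### 2.2. Asymptotic properties

Throughout, $d/n\to m\in(1,\infty)$. Fix $\rho,\kappa\in(0,1)$, $\tau>0$ and $C_0\ge1$. We use three conditions.

**(C1)** $\|x_j\|^2=n$ for all $j$; $X^{\mathrm T}X$ is a multiple of an orthogonal projection of rank $n'$, where $n'/n\to1$; and $\max_{i\ne j}|x_i^{\mathrm T}x_j|\le n^{1/2+o(1)}$.

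**(C2)** Either $S$ is a uniformly random set of a given size $s$, with $s/n\to\rho$, or each factor is active independently with probability $\rho/m$.

**(C3)** Given $S$, the active effects are independent, have densities bounded by $C_0n^{1/2-\kappa}/\sigma$, and satisfy $\tau u_n\le|\beta_j|\le\sigma n^{C_0}$. The error is independent of $\beta$.

For a balanced two-level design, the projection property with $n'=n-1$ is equivalent to equality in the bound

$$E(s^2)\ge \frac{n^2(d-n+1)}{(d-1)(n-1)}$$

of Nguyen (1996) and Tang and Wu (1997). Random assignment of factors to columns gives (C2). In (C3), the densities need not be equal or symmetric. The value $\kappa=1/2$ corresponds to bounded densities on a fixed scale. In general, (C3) allows any effect vector of the permitted size, perturbed independently by amounts of order $\sigma n^{\kappa-1/2}$.

**Theorem 1.** *Assume* (C1)–(C3) *and*

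$$
\ell z_v>\sqrt v,\qquad \tau>\ell b_v+\sqrt{(1-\kappa)/v}. \tag{2.3}
$$

*Let $\hat\beta$ be any global minimizer of $Q$ over $\{\|\gamma\|_\infty\le2\sigma n^{C_0}\}$.*

(a) (Oracle property). *$P(\hat\beta=\hat\beta^{\,o})\to1$. Given $S$, the vector $\sqrt n(\hat\beta^{\,o}_S-\beta_S)$ is normal with mean zero, and the largest entrywise difference between its covariance matrix and $\sigma^2I/v$ tends to zero in probability.*

(b) (Misclassification). *For the entropy penalty, the support $\hat S$ of $\hat\beta$ satisfies $E|\hat S\triangle S|\to0$.*

For the entropy penalty, (2.3) holds with $\ell$ slightly larger than 1 whenever

$$\tau>\tau^*=\frac{1+\sqrt{1-\kappa}}{\sqrt v}.$$

Note that $\tau^*u_n$ is the threshold (1.1).

### 2.3. Optimality among all designs

The next theorem permits any number of levels and any selection rule $\hat S$. The rule may use $\sigma$ and the distribution of $\beta$.

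**Theorem 2.** *Let $X$ be any sequence of designs with $\|x_j\|^2\le n$, and let each factor be active independently with probability $\rho/m$.*

(a) (No design does better). *If $\tau<\tau^*$, there are identically distributed positive effects satisfying* (C3) *for which every rule has $E|\hat S\triangle S|\to\infty$.*

(b) (Necessity of a flat spectrum). *Suppose that, for every $\tau>\tau^*$ and all effects satisfying* (C3)*, some rule has $E|\hat S\triangle S|\to0$. Then the empirical distribution of the eigenvalues of $XX^{\mathrm T}/d$ converges to the point mass at* 1.

For a two-level design of given size, $E(s^2)$ is an increasing affine function of the variance of these eigenvalues. Thus Theorems 1 and 2 justify the criterion in both directions. Since the effects in (a) are positive, knowing their signs does not lower the threshold.

## 3. Examples

**Example 1** (Lin's design). Take a Hadamard matrix of order $2n$ whose first column is constant. Keep the rows in which a chosen branching column equals $+1$, and delete these two columns (Lin, 1993). Then $d=2n-2$ and $XX^{\mathrm T}=2nI-2\mathbf 1\mathbf 1^{\mathrm T}$, so the projection property holds with $n'=n-1$.

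Each $x_i^{\mathrm T}x_j$, $i\ne j$, is half the sum of the entrywise product of three columns of the Hadamard matrix. For the Paley matrix, with $2n-1\equiv3\pmod 4$ a prime power, Weil's bound makes this $O(\sqrt n)$ (see also Shi and Tang, 2018). Hence (C1) holds with $m=2$. The columns are balanced, so an unknown intercept does not affect $\hat\beta$.

**Example 2** (Other designs). Juxtapose $m$ copies of a Hadamard matrix without its constant column, permuting the rows of each copy (Tang and Wu, 1997). For independent random permutations, Hoeffding's inequality gives (C1) with probability tending to one. In contrast, a design with independent random signs has the Marchenko–Pastur spectrum. By Theorem 2(b), it does not attain the threshold.

**Example 3** (SCAD). Here $a>2$ and $\bar p=(a+1)/2$. We have $p(t)=t$ on $[0,1]$ and $p(t)=\bar p-(a-t)^2/\{2(a-1)\}$ on $[1,a]$. On $[0,a]$,

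$$\bar p-p(t)\le\min\Bigl\{\frac{(a-t)^2}{2(a-1)},\ \frac{(a+1-t)^2}{2(a+1)}\Bigr\}.$$

It follows that $z_v=\min\{1,\sqrt{v(a+1)}\}$, that $b_v=a$ for $v\ge1/(a-1)$, and that $b_v=\sqrt{(a+1)/v}$ for $v\le1/(a+1)$. Therefore $\ell=1$ satisfies (2.3) for every $\rho<1$ once $\tau$ is large enough. When $v\le1/(a+1)$, a suitable $\ell$ satisfies (2.3) for every $\tau>\tau^*$.

Table 1. Constants for Lin's design, with $\kappa=1/2$ and $a=3.7$

| $\rho$ | 0.1 | 1/3 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $v$ | 0.947 | 0.800 | 0.667 | 0.400 | 0.182 |
| $\tau^*$ | 1.75 | 1.91 | 2.09 | 2.70 | 4.00 |
| Infimum of $\tau$ allowed by (2.3) for SCAD | 4.33 | 4.10 | 3.89 | 3.46 | 4.00 |

## 4. Proofs

Replace $X,y,\beta,\lambda_n$ by $X/\sqrt n$, $y/\sigma$, $\sqrt n\beta/\sigma$ and $\lambda=\ell\sqrt{2\log n}$. The errors are then standard normal, the columns have norm at most one, and the effect densities are at most $C_0n^{-\kappa}$. The box has half-width $L=2n^{C_0+1/2}$. Write $\Gamma=X^{\mathrm T}X$ and $p_\lambda(t)=\lambda^2p(|t|/\lambda)$.

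Constants $c,C$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$.

The main difficulty in Theorem 1 is that the design may have sparse near-dependencies among its columns. Lemmas 2 and 3 show that there are too few of them to imitate the true effects. Lemma 4 excludes models far from the truth.

### 4.1. The upper bound

Assume (C1)–(C3). By conditioning, we may take $s$ to be nonrandom. Here $\Gamma=m_nP$, where $P$ is a projection and $m_n=d/n'$. Define

$$G=\Gamma_{SS}^{-1},\qquad W=G\Gamma_{SS^c},\qquad \tilde X=X_{S^c}-X_SW,\qquad R=\tilde X^{\mathrm T}\tilde X.$$

Then $\|R\|\le m_n$, and for every $u\in\mathbb R^d$,

$$
\|Xu\|^2=(u_S+Wu_{S^c})^{\mathrm T}G^{-1}(u_S+Wu_{S^c})+u_{S^c}^{\mathrm T}Ru_{S^c}. \tag{4.1}
$$

Put $v_t=(1-t/n')/(1-t/d)$, so that $v_s\to v$.

**Lemma 1.** *There is $\omega=n^{o(1)}$, $\omega\ge1$, such that w.o.p. $\Gamma_{SS}$ is invertible, $\|G\|,\|W\|\le\omega$, and all entries of $R-v_sI$, $W$ and $G-I/v_s$ are at most $\omega n^{-1/2}$ in absolute value.*

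We call such a set $S$ *regular*.

**Proof.** Draw the elements of $S$ one at a time. After $t$ draws, let $P_t$ be the Schur complement of $P$ on the $N=d-t$ remaining indices. Drawing $j$ replaces $P_t$ by $P_t-P_te_je_j^{\mathrm T}P_t/(P_t)_{jj}$, with its zero row and column $j$ deleted. Thus $P_t$ is a projection of rank $n'-t$.

Put $\pi=(n'-t)/N$, which is bounded away from 0 and 1, and $\Psi=P_t-\pi I$. Then

$$\|\Psi\|\le1,\qquad \Psi^2=(1-2\pi)\Psi+\pi(1-\pi)I.$$

Stop the process if some $|\Psi_{il}|$ exceeds $\pi/2$. For a fixed integer $q\ge2$, let $\Phi_t=\sum_{i,l}\Psi_{il}^{2q}$. Since $\operatorname{tr}\Psi^2=N\pi(1-\pi)$, we have $\Phi_t\ge cN^{2-q}$.

Before stopping, $\Phi_{t+1}\le\sum_{i,l}(\Psi_{il}+\Delta_{il})^{2q}$, where

$$\Delta_{il}=-\frac{\Psi_{ij}\Psi_{jl}}{(P_t)_{jj}}+\frac{1-\pi}{N-1}I(i=l).$$

Averaging over $j$ gives

$$N\,E\Delta=-\frac{1-2\pi}{\pi}\Psi-\Psi D\Psi+O(N^{-1})I,$$

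where $D$ is diagonal and $|D_{jj}|\le C|\Psi_{jj}|$. Row $i$ of $\Psi D\Psi$ has squared Euclidean norm at most $C\sum_j\Psi_{ij}^2\Psi_{jj}^2$. The row and column sums of $(\Psi_{ij}^2)$ are at most one, so Jensen's inequality yields

$$
\begin{aligned}
\sum_{i,l}|NE\Delta_{il}|^{2q}&\le C\Phi_t+C\sum_{i,j}\Psi_{ij}^2\Psi_{jj}^{2q}\le C\Phi_t,\\
\sum_{i,l}(NE\Delta_{il}^2)^q+\sum_{i,l}NE\Delta_{il}^{2q}&\le C\sum_{i,j,l}\Psi_{ij}^2\Psi_{jl}^{2q}+CN^{1-q}\le C\Phi_t.
\end{aligned}
$$

Now use $(x+y)^{2q}\le x^{2q}+2qx^{2q-1}y+C(x^{2q-2}y^2+y^{2q})$ and Hölder's inequality. The conditional mean of $\Phi_{t+1}$ is at most $(1+C/N)\Phi_t$. The stopped process therefore has mean at most $C\Phi_0\le n^{2-q+o(1)}$. As $q$ is arbitrary, for every $\delta>0$ the entries of $\Psi$ are w.o.p. at most $n^{\delta-1/2}$ for all $t\le s$. This proves the bound for $R=m_nP_s$.

Let $R^U$ denote the matrix $R$ belonging to a set $U$. Then $W_{jl}=R^{S\setminus j}_{jl}/R^{S\setminus j}_{jj}$, and the $\{i,j\}$ block of $G$ is the inverse of the $\{i,j\}$ block of $R^{S\setminus\{i,j\}}$. Omitting one or two specified draws leaves a uniformly random set. A union bound gives the entrywise claims for $W$ and $G$, again for all $t\le s$.

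For the norms, pad $G_t$ and the columns of $W_t$ with zeros. Then

$$G_{t+1}=G_t+f_jf_j^{\mathrm T},\qquad f_j=(e_j-W_te_j)/\sqrt{(R_t)_{jj}}.$$

Stop if some $\|f_j\|^2>n^\delta$ or some $(R_t)_{jj}<v_t/2$. W.o.p. this does not occur. Let $M=n^\delta I+G_t$. From $\Gamma^2=m_n\Gamma$ we get $WW^{\mathrm T}=m_nG-I$, so $\sum_jf_jf_j^{\mathrm T}\preceq CM$.

In the expansion of $\operatorname{tr}(M+ff^{\mathrm T})^q$, a term with $i\ge1$ factors $ff^{\mathrm T}$ is, by Hölder's inequality, at most

$$\|f\|^{2i-2}f^{\mathrm T}M^{q-i}f\le f^{\mathrm T}M^{q-1}f.$$

Hence the mean of $\operatorname{tr}M^q$ grows by a factor at most $1+C/N$ per step, and it remains below $Cdn^{q\delta}$. So $\|G\|\le n^{2\delta}$ w.o.p., and $\|W\|^2\le m_n\|G\|$. Letting $\delta\to0$ slowly gives $\omega$. □

For $r\ge1$, define

$$\mathcal H_r(S)=\Bigl\{h\in\mathbb R^{S^c}:\ \|h\|_\infty\le L,\ \sum_j\min(|h_j|,1)\le r,\ h^{\mathrm T}Rh\le r\Bigr\}.$$

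**Lemma 2.** *Let $S$ be regular. Then $\mathcal H_r(S)$ can be partitioned into at most $\exp\{n^{o(1)}(1+r^2/n)\}$ cells, within each of which $\|W(h-h')\|_\infty\le0.1$. If $r\le n^{0.4}$, then $\|Wh\|_\infty=o(1)$ uniformly on $\mathcal H_r(S)$.*

**Proof.** We use Maurey's sampling argument (Pisier, 1981). Let $M$ have at most $d$ rows and columns, with entries bounded by $\mu=\omega n^{-1/2}$. A vector $u$ with $\|u\|_1\le D$ is the mean of a random vector with values in $\{0,\pm De_j\}$. By Hoeffding's inequality, some average $\bar u$ of $\lceil C\mu^2D^2\delta^{-2}\log d\rceil$ such values has $\|M(u-\bar u)\|_\infty\le\delta/2$. A set of $\ell_1$-diameter at most $D$ therefore splits into at most

$$\exp\{C(1+\mu^2D^2\delta^{-2})\log^2d\} \tag{4.2}$$

parts, within each of which $\|M(h-h')\|_\infty\le\delta$.

Let $h,h'\in\mathcal H_r(S)$ and $u=h-h'$. Let $T$ be the set of indices at which $|h_j|$ or $|h'_j|$ exceeds 1. Then $|T|\le2r$, $\|u_{T^c}\|_1\le2r$ and $\|Ru\|\le C\sqrt r$. Summing $v_su=Ru-(R-v_sI)u$ in absolute value over $T$ gives

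$$\|u\|_1\le C_1r+C_1r\|(R-v_sI)u\|_\infty. \tag{4.3}$$

Suppose that a cell has diameter at most $D$, where $D\ge4C_1r$. Apply (4.2) with $M=R-v_sI$ and $\delta=D/(4C_1r)$. By (4.3), the resulting $\exp\{C(1+\mu^2r^2)\log^2d\}$ parts have diameter at most $D/2$. Starting from $D=2dL$, we reach diameter $4C_1r$ after $O(\log n)$ rounds. A last application of (4.2), with $M=W$ and $\delta=0.1$, gives the partition.

If $r\le n^{0.4}$, then (4.3) with $h'=0$ gives $\|h\|_1\le2C_1r$. Hence $\|Wh\|_\infty\le2C_1\mu r=o(1)$. □

**Lemma 3.** *Fix $\eta\in(0,1)$ and put $c=\min(\eta,\kappa)/3$. W.o.p., for every integer $1\le r\le n^{1-\eta}$ and every $h\in\mathcal H_r(S)$,*

$$\#\{j\in S:\ |(Wh)_j|>1,\ |\beta_j-(Wh)_j|\le n^{\kappa/2}\}\le rn^{-c}.$$

**Proof.** By Lemma 2 we may assume $r>n^{0.4}$. The number of cells is then $\exp\{o(rn^{-c})\}$. We first show that w.o.p., for all such $r$ and $h$,

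$$\#\{j\in S:|(Wh)_j|>0.5\}\le C\omega r. \tag{4.4}$$

The argument is a form of the sprinkling used in percolation theory. Add to $S$ a uniformly random set $\Omega\subset S^c$ of size $\lfloor(1-\rho)n/2\rfloor$. The union $S'$ is uniformly random, so it is w.o.p. regular, after enlarging $\omega$ if necessary. Denote its matrix by $W'$. Given $S'$, the set $\Omega$ is a uniformly random subset containing a fraction of $S'$ that is bounded away from zero.

For each cell of $\mathcal H_r(S')$, choose a member $h_0$ and put $w=W'h_0$ and $J=\{j\in S':|w_j|>0.3\}$. These sets depend only on $S'$. By the hypergeometric Chernoff bound and a union bound, w.o.p. every such $J$ with $|J|\ge C\omega r$ has $|J\cap\Omega|>110\omega r$.

Take $h\in\mathcal H_r(S)$ and extend it to $u\in\mathbb R^d$ by setting $u_S=-Wh$. Then $\|Xu\|^2\le r$. Let $h'$ be the restriction of $u$ to the complement of $S'$. By (4.1) for $S'$,

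$$h'\in\mathcal H_r(S'),\qquad \|u_{S'}+W'h'\|^2\le\omega r.$$

Let $w$ and $J$ belong to the cell of $h'$. Apart from at most $100\omega r$ exceptional indices, $|u_j+w_j|\le0.2$ on $S'$. A nonexceptional index in $J\cap\Omega$ has $|h_j|>0.1$, and there are at most $10r$ of those. Thus $|J\cap\Omega|\le110\omega r$, and so $|J|<C\omega r$. Every nonexceptional $j\in S$ with $|u_j|>0.5$ lies in $J$. This proves (4.4).

Now condition on a regular $S$ satisfying (4.4), which is a property of $S$ alone. For each cell of $\mathcal H_r(S)$, choose a member $h_0$ and put $w=Wh_0$. At most $C\omega r$ indices have $|w_j|>0.5$. Independently, each of them satisfies $|\beta_j-w_j|\le n^{\kappa/2}+1$ with probability at most $Cn^{-\kappa/2}$. The probability that more than $rn^{-c}$ do so is at most $\exp(-rn^{-c})$. A union bound over the cells and $r$ completes the proof. □

From now on, put $c_0=v/(10m)$ and $\eta=c_0^2\kappa/30$.

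**Lemma 4.** *W.o.p. the following holds for all $A\subset S$ and $B\subset S^c$ with $|A|\ge n^{1-\eta}$ and $|B|\le(1+c_0)|A|$. If $T=(S\setminus A)\cup B$, then*

$$\operatorname{dist}^2(X\beta,\operatorname{span}X_T)>n^{1+\eta}.$$

**Proof.** Condition on a regular $S$, fix $A$ and $B$, and put $r=|A|$. The matrix $R_{BB}$ has trace $(v+o(1))|B|$ and norm at most $m_n$. So at least $2c_0|B|$ of its eigenvalues are at least $v/2$. By (4.1) and Lemma 1, $X_{S\cup B}$ has at least $s+2c_0|B|$ singular values not less than $n^{-o(1)}$.

Intersect the corresponding left singular space with $(\operatorname{span}X_T)^\perp$. The intersection has dimension at least $r-(1-2c_0)|B|\ge c_0r$. Take a subspace $V$ of it with dimension $k=\lceil c_0r\rceil$. For $f\in V$,

$$\|X_A^{\mathrm T}f\|=\|X_{S\cup B}^{\mathrm T}f\|\ge n^{-o(1)}\|f\|.$$

Let the columns of $O$ be an orthonormal basis of $X_A^{\mathrm T}V$. Then

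$$\operatorname{dist}(X\beta,\operatorname{span}X_T)\ge n^{-o(1)}\|O^{\mathrm T}\beta_A\|.$$

By the Cauchy–Binet formula, some $k\times k$ minor of $O$ is at least $2^{-r/2}$ in absolute value. Conditioning on the other coordinates of $\beta_A$ shows that $O^{\mathrm T}\beta_A$ has density at most $2^{r/2}(C_0n^{-\kappa})^k$. A $k$-dimensional ball of radius $t$ has volume at most $(Ct/\sqrt k)^k$. The conclusion therefore fails for this pair with probability at most $n^{-(\kappa-\eta-o(1))c_0r}$.

There are at most $(Cn^\eta)^{3r}$ pairs with $|A|=r$. Since $3\eta<c_0(\kappa-\eta)$, a union bound applies. □

Write $N(h)=\frac12\|\tilde Xh\|^2-\varepsilon^{\mathrm T}\tilde Xh$ and $\operatorname{Pen}(h)=\sum_jp_\lambda(h_j)$.

**Lemma 5.** *Suppose $\ell z_v>\sqrt v$, and condition on a regular $S$.*

(a) *There are a constant $\delta>0$ and a random variable $\Xi\ge0$, with $P(\Xi>0)\to0$ and $E\,\Xi\to0$, such that for all $h$,*
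$$N(h)+\operatorname{Pen}(h)\ge\delta\{\tfrac12h^{\mathrm T}Rh+\operatorname{Pen}(h)\}-2\Xi.$$

(b) *For fixed $c\in(0,1)$, w.o.p. $N(h)+c\operatorname{Pen}(h)\ge-n^{1-c^2/3}$ for all $h$.*

**Proof.** This is a version of the null consistency argument of Zhang and Zhang (2012). Let $\Pi_B$ project onto the span of $\tilde X_B$, and put

$$\Xi(\alpha)=\max_{B\subset S^c}\{\tfrac12\|\Pi_B\varepsilon\|^2-\alpha|B|\log n\}.$$

For $0<t<1$, the chi-square moment generating function gives

$$\sum_BE\exp\{t(\tfrac12\|\Pi_B\varepsilon\|^2-\alpha|B|\log n)\}\le\exp\{(1-t)^{-1/2}dn^{-t\alpha}\}.$$

The empty set contributes 1. If $\alpha>1$, choosing $t>1/\alpha$ shows that $P(\Xi(\alpha)>0)$ and $E\,\Xi(\alpha)$ tend to zero. If $\alpha<1$, choosing $t=1/2$ shows that $\Xi(\alpha)\le n^{1-\alpha/3}$ w.o.p.

Let $v^+=\max(v,\max_jR_{jj})=v+o(1)$ and $\zeta=\lambda z_v$. By (2.2) and monotonicity, $p_\lambda$ dominates the penalty that equals $\zeta|t|-v^+t^2/2$ for $|t|\le\zeta/v^+$ and is constant beyond. With this smaller penalty, the objective is concave in each coordinate on $[0,\zeta/v^+]$ and on $[-\zeta/v^+,0]$. We may move each coordinate in these intervals to an endpoint without increasing the objective. Consequently

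$$N(h)+\operatorname{Pen}(h)\ge\min_B\Bigl\{\frac{\zeta^2|B|}{2v^+}-\frac12\|\Pi_B\varepsilon\|^2\Bigr\}. \tag{4.5}$$

Here $\zeta^2/(2v^+)=(\ell^2z_v^2/v+o(1))\log n$. Choose $\delta\le1/2$ and $\alpha$ with $1<\alpha<(1-\delta)^2\ell^2z_v^2/v$. Apply (4.5) with $\varepsilon/(1-\delta)$ in place of $\varepsilon$, and multiply by $1-\delta$. This gives (a) with $\Xi=\Xi(\alpha)$. For (b), the same argument applies to $cp_\lambda$ with $c\zeta$ in place of $\zeta$, and gives the lower bound $-\Xi(c^2)$. □

**Proof of Theorem 1.** Given $S$, the vector $\hat\beta^{\,o}_S-\beta_S$ is $N(0,G)$. Lemma 1 gives the assertion about its covariance.

*Step 1: preliminary events.* Let $S_1=\{j\in S:|\beta_j|\le n^{\kappa/2}\}$. Given $S$, indices belong to $S_1$ independently, with probabilities at most $\pi_1=2C_0n^{-\kappa/2}$.

We use the following consequence of Theorem 1.1 of Tropp (2008). Let $H$ be symmetric, of order at most $d$, with zero diagonal. If $\Omega$ retains each index independently with probability $\pi_1$, then for $q\ge2\log d$,

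$$(E\|H_{\Omega\Omega}\|^q)^{1/q}\le C\bigl(q\max|H_{ij}|+\sqrt{\pi_1q}\,\|H\|\bigr).$$

Couple $S_1$ inside such an $\Omega$, and apply this to the off-diagonal part of $G$ with $q=\log^2d$. Together with normal tail bounds, it shows that w.o.p.

$$\|G_{S_1S_1}\|\le1/v+o(1),\qquad\|\hat\beta^{\,o}-\beta\|_\infty\le\log n,\qquad\|\varepsilon\|^2\le2n. \tag{4.6}$$

We work on the event where (4.6) holds, together with the conclusions of Lemma 1, Lemma 3 (for $\eta/2$), Lemma 4 and Lemma 5(b) (for $c=c_0/3$). In particular, $\hat\beta^{\,o}$ lies in the box.

Choose $\epsilon>0$ with $\tau-\ell(b_v+\epsilon)>\sqrt{(1-\kappa)/v}$, and let

$$\Upsilon=\#\{j\in S:|\hat\beta_j^{\,o}|<(b_v+\epsilon)\lambda\}.$$

Integrating the normal tail against the density bound gives, for regular $S$,

$$E(\Upsilon\mid S)\le n^{1-\kappa-v\{\tau-\ell(b_v+\epsilon)\}^2+o(1)}\to0.$$

Hence, given regular $S$, the variable $Z=\Upsilon+\Xi/\lambda^2$ has mean tending to zero and equals zero with probability tending to one.

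*Step 2: the basic inequality.* Put

$$h=\hat\beta_{S^c},\qquad g=\hat\beta_S-\hat\beta^{\,o}_S+Wh,\qquad A=\{j\in S:p_\lambda(\hat\beta_j)<\bar p\lambda^2\},\qquad r=|A|.$$

Let $D=\sum_{j\in A}\{\bar p\lambda^2-p_\lambda(\hat\beta_j)\}$, so that $D\le\bar p\lambda^2r$. From $Q(\hat\beta)\le Q(\hat\beta^{\,o})$ and (4.1),

$$\tfrac12g^{\mathrm T}G^{-1}g+N(h)+\operatorname{Pen}(h)\le D. \tag{4.7}$$

By Lemma 5(a),

$$\tfrac12g^{\mathrm T}G^{-1}g+\delta\{\tfrac12h^{\mathrm T}Rh+\operatorname{Pen}(h)\}\le D+2\Xi. \tag{4.8}$$

We claim that $r\le KZ$ for a sufficiently large constant $K\ge1$. Suppose instead that $r>KZ$. Then $r\ge1$, and the right side of (4.8) is at most $C\lambda^2r$.

*Step 3: the case $r\ge n^{1-\eta}$.* Let $B=\{j\notin S:p_\lambda(\hat\beta_j)=\bar p\lambda^2\}$. By (4.7) and Lemma 5(b),

$$(1-c_0/3)|B|\le r+n^{1-c_0^2/27}=r+o(r).$$

Thus $|B|\le(1+c_0)r$. Outside $T=(S\setminus A)\cup B$, every coordinate of $\hat\beta$ is at most $a\lambda$ in absolute value. By (4.1), (4.6) and (4.8),

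$$\operatorname{dist}(X\beta,\operatorname{span}X_T)\le\|\varepsilon\|+\|X(\hat\beta^{\,o}-\hat\beta)\|+a\lambda\sqrt{m_nd}\le C\lambda\sqrt n.$$

This contradicts Lemma 4.

*Step 4: the case $r<n^{1-\eta}$.* Since $z_v>0$, we have $p(t)\ge c\min(t,1)$. So (4.8) places $h$ in $\mathcal H_{r'}(S)$, where $r'=\lceil C\lambda^2r\rceil\le n^{1-\eta/2}$. It also gives $\|g\|^2\le C\omega\lambda^2r$.

All but an $o(1)$ fraction of the indices in $A$ therefore have $|g_j|\le n^{\kappa/4}$. For these indices,

$$|\beta_j-(Wh)_j|\le n^{\kappa/4}+a\lambda+\log n\le n^{\kappa/2}-1.$$

By Lemma 3, all but $o(1)r$ of them have $|(Wh)_j|\le1$, and hence lie in $S_1$. Discard also the indices counted by $\Upsilon$. The remaining set $A'\subset A\cap S_1$ satisfies $|A\setminus A'|\le(1/K+o(1))r$.

For $j\in A'$, put $t_j=|\hat\beta_j|/\lambda$. The definition of $b_v$ gives

$$|g_j|\ge(b_v+\epsilon-t_j)\lambda-1\ge\lambda\bigl\{\sqrt{2(\bar p-p(t_j))/v}+\epsilon/2\bigr\}.$$

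Also, $g^{\mathrm T}G^{-1}g\ge g_{S_1}^{\mathrm T}(G_{S_1S_1})^{-1}g_{S_1}\ge(v-o(1))\|g_{A'}\|^2$. Therefore

$$\tfrac12g^{\mathrm T}G^{-1}g\ge D-\bar p\lambda^2|A\setminus A'|+(v\epsilon^2/8-o(1))\lambda^2|A'|.$$

Since $\Xi\le\lambda^2r/K$, this contradicts (4.8) for large $K$. The claim is proved.

*Step 5: conclusion.* If $Z=0$, then $r=D=\Xi=0$, and (4.8) forces $h=0$ and $g=0$. Thus $\hat\beta=\hat\beta^{\,o}$, which proves (a).

For the entropy penalty, $A=S\setminus\hat S$, and (4.8) gives $|\hat S\setminus S|\le C(r+Z)$. So $|\hat S\triangle S|\le CZ$ on an event of overwhelming probability. As $|\hat S\triangle S|\le d$ always, (b) follows. □

### 4.2. The lower bound

Now $X$ is arbitrary, with $\|x_j\|\le1$. Put $\nu=n^{-\kappa/2}$, $s_0=\lfloor(d-1)\rho/m\rfloor$ and $v_t=(1-t/n)/(1-t/d)$. For $j\notin U$, define

$$R(U,j)=\min_w\{\|x_j-X_Uw\|^2+\nu\|w\|^2\}=x_j^{\mathrm T}M_Ux_j,\qquad M_U=\nu(\nu I+X_UX_U^{\mathrm T})^{-1}.$$

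This quantity is at most one and decreases as $U$ grows. Moreover, $\nu+R(U,j)$ is the Schur complement of the $U$ block in the $U\cup\{j\}$ block of $\nu I+\Gamma$.

Let $U_t$ be a uniformly random set of size $t$, let $j$ be uniform outside it, and put $\Lambda_t=E\log\{\nu+R(U_t,j)\}$.

**Lemma 6.** *Suppose that $P\{R(U_{s_0},j)\le v'\}\le n^{-c}$ along a subsequence, for constants $v',c>0$. Then along it, uniformly in $t\le s_0$,*

$$\Lambda_t\ge\log(v'v_t/v)-o(1).$$

*In particular, $v'\le v$.*

**Proof.** We apply the inequality of Welch (1974), which underlies the $E(s^2)$ bound, to the residual columns at each stage. By monotonicity, the hypothesis holds for every $t\le s_0$.

Fix $t<s_0$ and write $U=U_t$. Put

$$f_j=\frac{M_U^{1/2}x_j}{\sqrt{\nu+R(U,j)}},\qquad F=\sum_{j\notin U}f_jf_j^{\mathrm T}.$$

Adding $l$ to $U$ multiplies $\nu+R(U,j)$ by $1-(f_j^{\mathrm T}f_l)^2$. Since $\|f_j\|\le1$,

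$$\Lambda_t-\Lambda_{t+1}\ge\frac{E\operatorname{tr}F^2-(d-t)}{(d-t)^2}. \tag{4.9}$$

Let $\Pi$ project onto the eigenspaces of $M_U$ with eigenvalues greater than $1/\log n$. Then

$$\|\Pi f_j\|^2\ge\frac{R(U,j)-1/\log n}{\nu+R(U,j)},$$

so $E\operatorname{tr}(F\Pi)\ge(1-o(1))(d-t)$.

Apart from $n-t$ eigenvalues equal to one, the eigenvalues of $M_U$ have sum

$$\nu\operatorname{tr}(\nu I+\Gamma_{UU})^{-1}=\sum_{i\in U}\frac{\nu}{\nu+R(U\setminus i,i)}.$$

The mean of this sum is at most $t(\nu/v'+n^{-c})$. Hence $E\operatorname{rank}\Pi\le n-t+o(n)$. By the Cauchy–Schwarz inequality,

$$E\operatorname{tr}F^2\ge(1-o(1))\frac{(d-t)^2}{n-t}.$$

Thus (4.9) gives $\Lambda_t-\Lambda_{t+1}\ge1/(n-t)-1/(d-t)-o(1/n)$. Summing yields

$$\Lambda_t\ge\Lambda_{s_0}+\log(v_t/v)-o(1).$$

The hypothesis and $\log\nu=O(\log n)$ give $\Lambda_{s_0}\ge\log v'-o(1)$. The last assertion follows by taking $t=0$, since $\Lambda_0\le\log(1+\nu)$. □

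**Lemma 7.** *Let $\theta=1-\kappa$ and suppose $\tau\sqrt{v'}<1+\sqrt\theta$. In the model of Theorem 2, there are identically distributed positive effects satisfying* (C3) *and a constant $c>0$ such that, for large $n$, every rule has*

$$E|\hat S\triangle S|\ge n^cP\{R(U_{s_0},j)\le v'\}.$$

**Proof.** Put $b=\tau\sqrt{2\log n}$. Let $\chi$ be the trapezoidal function that rises from 0 to 1 on $[b,b+1]$, stays at 1, and then falls to 0 over a unit interval. Choose its plateau so that $f=n^{-\kappa}\chi^2$ is a density, and draw the effects from $f$. Since $\int\{(\sqrt f)'\}^2=2n^{-\kappa}$,

$$\int\bigl\{\sqrt{f(u)}-\sqrt{f(u-t)}\bigr\}^2du\le2n^{-\kappa}t^2. \tag{4.10}$$

Fix $j$ and condition on $U=S\setminus\{j\}$. Suppose $R(U,j)\le v'$, and write $x_j=X_Uw+\zeta$ with $\|\zeta\|^2\le v'$ and $\|w\|^2\le v'/\nu$. If $\beta_j=x$, then

$$y=X_U(\beta_U+xw)+(x\zeta+\varepsilon),$$

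and the two vectors in parentheses are independent. Let $q_x$ be the density of the first. For $x\in[b+1,b+2]$, inequality (4.10) bounds the squared Hellinger distance between $q_x$ and $q_0$ by $Cn^{-\kappa/2}\log n$. So $\int\min(q_0,q_x)\to1$.

Let $P_x$ be the conditional law given $\beta_j=x$, and let $\phi$ be the standard normal density. Any rule is a function of the two vectors, so for large $n$,

$$P_0(j\in\hat S)+n^{-\kappa}P_x(j\notin\hat S)\ge\frac12\int\min\bigl\{\phi(u),\,n^{-\kappa}\phi(u-x\|\zeta\|)\bigr\}du.$$

For some fixed $\epsilon\in(0,1)$, we have $x\|\zeta\|\le(1-\epsilon)(1+\sqrt\theta)\sqrt{2\log n}$. As in the orthogonal case (Genovese et al., 2012), restrict the integral to a unit interval around $x\|\zeta\|/(1+\sqrt\theta)$. There, both terms in the minimum are at least $n^{-1+\theta\epsilon-o(1)}$.

Integrate over $x\in[b+1,b+2]$, where $f=n^{-\kappa}$. The conditional probability of misclassifying $j$ is at least $n^{-1+\theta\epsilon-o(1)}$. Finally, $|U|\ge s_0$ with probability at least $1/2$, and $R(U,j)$ decreases in $U$. Summing over $j$ proves the lemma. □

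**Proof of Theorem 2.** For (a), choose $v'>v$ with $\tau\sqrt{v'}<1+\sqrt{1-\kappa}$. If $E|\hat S\triangle S|$ were bounded along a subsequence, Lemma 7 would give the hypothesis of Lemma 6. Then $v'\le v$, a contradiction.

For (b), take any $v'<v$ and choose $\tau>\tau^*$ with $\tau\sqrt{v'}<1+\sqrt{1-\kappa}$. Apply Lemmas 7 and 6, and let $v'$ increase to $v$. This gives $\Lambda_t\ge\log v_t-o(1)$ uniformly in $t\le s_0$. Therefore, with $U=U_{s_0}$,

$$E\log\det(\nu I+\Gamma_{UU})=\sum_{t<s_0}\Lambda_t\ge\log\Bigl\{m^{s_0}\binom n{s_0}\Big/\binom d{s_0}\Bigr\}-o(n).$$

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $XX^{\mathrm T}$. Their mean is at most $d/n$. For $x>0$, expansion in principal minors gives

$$x^{s_0}\binom d{s_0}E\det(\nu I+\Gamma_{UU})\le\det\{I+x(\nu I+\Gamma)\}\le e^{o(n)}\prod_i(1+x\mu_i).$$

Take $x=\rho/\{m(1-\rho)\}$. Jensen's inequality and Stirling's formula turn the last two displays into

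$$\frac1n\sum_i\log(1+x\mu_i)\ge\log(1+xm)-o(1).$$

The gap between $\log(1+x\mu)$ and its tangent at $m$ is nonnegative, and it is bounded away from zero outside any neighborhood of $m$. Its average over the $\mu_i$ tends to zero. Hence their empirical distribution converges to the point mass at $m$. In the original units, this is (b). □

## 5. Conclusion

Under (C2), (C3) and normal errors, the smallest identifiable effect in a supersaturated experiment is given by (1.1). Designs that meet the $E(s^2)$ bound and have small correlations attain this threshold, however close $\rho$ is to one. On these designs, and under (2.3), the SCAD solution with the oracle property is the global minimizer over the box, with probability tending to one.

Three questions remain open. We have not shown that this minimizer can be computed efficiently, by iterative ridge regression or otherwise. Our proof uses the density condition, so it does not cover effects that are all exactly equal. Finally, the lower bound concerns the expected number of misclassified factors, and the corresponding bound for the probability of any error has not been proved.
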